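# How small must quantile randomisation be in dynamic spatial quantile models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando, Bai, Li and Song make Gibbs sampling feasible in a dynamic spatial quantile model with interactive effects by adding Gaussian noise of standard deviation $s$ to the quantile recursion. This paper asks how small $s$ must be for an $N\times T$ panel. We assume stable dynamics, Gaussian priors on the unit intercepts, independent errors with regular densities, and $N,T\to\infty$ with $T/N^2\to0$. The total variation distance between the randomised and exact posteriors then tends to zero if $NTs^2\to0$ and to one if $NTs^3\to\infty$. Neither exponent can be improved under these assumptions. For data generated from the prior and the asymmetric Laplace likelihood, the transition occurs at $s\asymp(NT)^{-1/3}$, and we find its exact profile. In an example with Gaussian errors and an unidentified spillover coefficient, vanishing noise drives that coefficient to its largest admissible value as soon as $NTs^2\to\infty$. We also bound from below the number of draws needed to remove the noise by importance sampling.

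## 1 Introduction

Quantile models for large panels allow the dependence between units to differ between the centre and the tails of a distribution. Ando and Bai (2020) and Chen et al. (2021) study such models with latent factors. Ando, Bai, Li and Song (2025; ABLS below) further let the conditional quantiles follow a dynamic spatial autoregression. This recursion is deterministic, which rules out conjugate updates for its coefficients. ABLS therefore add Gaussian noise of standard deviation $s$ to it, a device they call quantile randomisation. The draws are then reweighted, or used directly if the $R^2$ of the recursion is high. For a fixed panel, the effect of the noise vanishes as $s\to0$. We ask how small $s$ must be when $n=NT$ is large.

Quantile randomisation is related to approximate data augmentation (Rendell et al. (2021); Vono et al. (2021, 2022)). The total variation bounds of Vono et al. for Lipschitz losses hold for each data set and are of first order in the noise. Applied to $n$ check losses without feedback, they require $ns\to0$. The general bias bounds for Moreau–Yosida smoothing impose the same condition on the smoothing parameter (Durmus et al. (2018); Xin and Zhang (2026)). Shukla et al. (2025) remove that bias by reweighting, and Chatterjee and Diaconis (2018) relate the cost of reweighting to a divergence. Crucinio et al. (2023) obtain a cube-root step size for Langevin proposals on a product of Laplace densities. Our cube root comes from the same kink. We know of no matching upper and lower thresholds for a randomised quantile posterior.

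**Methodological challenges:** The noise passes through the spatial and dynamic multiplier. It is therefore correlated across observations, and its covariance depends on the coefficients being estimated. It can change their posterior even when the quantile function carries no information about them.

**Theoretical challenges:** The posterior has growing dimension and need not be log-concave or approximately normal. We work with the joint law of the data and a posterior draw, and integrate by parts along the unit intercepts. No identification condition on the factors or coefficients is needed.

We obtain four results, all under stable dynamics.

First, for independent errors with regular densities, the expected total variation error is $O(ns^2)$.

Second, suppose also that the intercepts have Gaussian priors and $T/N^2\to0$. The two posteriors then become mutually singular when $ns^3\to\infty$. If in addition $Ts^2\to0$, reweighting needs at least $\exp(cns^3)$ draws to recover all posterior probabilities. These two results allow both the quantile model and the likelihood to be misspecified.

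Third, for data generated from such a prior and the working likelihood, the error vanishes if and only if $ns^3\to0$, again provided $T/N^2\to0$. Estimating $s$ under a uniform prior fails even in this case.

Finally, under i.i.d. errors and standard consistency conditions, small noise acts to first order as an additional prior on the size of the multiplier. When the scale is estimated, this prior favours large multipliers for every log-concave error law other than the asymmetric Laplace. An example shows that the condition $ns^2\to0$ cannot be weakened.

Section 2 recalls the model, and Section 3 defines the two posteriors. Section 4 states the results. Section 5 evaluates them at the size of the gasoline panel of ABLS, and Section 6 concludes. Proofs are in the supplementary materials.

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector. The distance $\mathrm{TV}$ takes values in $[0,1]$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines and do not depend on $N,T,s$. Limits are taken as $N,T\to\infty$, and $s$ may depend on $N,T$.

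## 2 Dynamic spatial quantile model

Fix $\tau\in(0,1)$. The vector $Q_t\in\mathbb R^N$ of conditional $\tau$-quantiles satisfies
$$
Q_t=\rho WQ_t+(\gamma+\delta W)Q_{t-1}+\alpha+z_t,\qquad z_{it}=x_{it}'b_i+f_t'\lambda_i,\qquad Q_0=0. \tag{1}
$$
Here $W$ is the weight matrix, $\rho,\gamma,\delta$ are diagonal coefficient matrices, and $\alpha$ holds the unit intercepts. The regressors $x_{it}$ are fixed, and $f_t'\lambda_i$ is the interactive effect. Put
$$S=(I-\rho W)^{-1},\qquad A=S(\gamma+\delta W).$$

Let $\vartheta=(\alpha,\omega)$, where $\omega$ collects all other parameters, including the scale $\sigma$ introduced below. Index the pairs $(i,t)$ by $j=1,\dots,n$. Stacking (1) gives $Q(\vartheta)=G(1_T\otimes\alpha+z)$, where $G$ is block lower triangular with $(t,t')$ block $A^{t-t'}S$. Define
$$K=GG'.$$
The number $n^{-1}\operatorname{tr}K$ is the average sum of squared responses to a unit shock. We call it the *amplification*.

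## 3 Bayesian estimation with randomised quantiles

Let $q_\tau(x)=x(\tau-1\{x\le0\})$, and let $p(x)=\tau(1-\tau)\sigma^{-1}e^{-q_\tau(x)/\sigma}$ be the asymmetric Laplace density. Adding independent $N(0,s^2)$ errors to (1) replaces $Q$ by
$$\tilde Q=Q(\vartheta)+sGZ,\qquad Z\sim N(0,I_n).$$
Our $s$ is the $\sigma_q$ of ABLS. For a prior $\pi$, define
$$
L_s(\vartheta,y)=E_Z\prod_{j=1}^np(y_j-\tilde Q_j),\qquad m_s(y)=\int L_s\,d\pi,\qquad \Pi_s(d\vartheta)=\frac{L_s(\vartheta,y)}{m_s(y)}\pi(d\vartheta).
$$
The exact posterior is $\Pi_0$, which is based on the summed check loss. The Gibbs sampler targets $\Pi_s$. We write $J_s$ for the joint law of the data and a draw from $\Pi_s$.

## 4 Asymptotic results

### 4.1 Assumptions

**Assumption A: Stability.** On the support of the prior, $W,\rho,\gamma,\delta$ and $S$ have spectral norm at most $C$, and $\|A^k\|_2\le C\varrho^k$ for all $k\ge0$ and a fixed $\varrho<1$. The scale $\sigma$ lies in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.

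**Assumption B: Prior.** Given $\omega$, the vector $\alpha$ is Gaussian with a precision matrix $H$ satisfying $\|H\|_2\le C$. Also, $\int\|Q\|_1\,d\pi\le Cn$.

**Assumption C: Data.** We have $y_j=\mu_j+\varepsilon_j$, where $\mu$ is nonrandom and $\|\mu\|_1\le Cn$. The errors are independent, with densities $g_j(x)\le C(1+|x|)^{-3}$. On each compact set, these densities are bounded away from zero uniformly in $j,N,T$.

**Remark 1.** With bounded regressors and a bounded number of factors, the priors of ABLS satisfy Assumptions A and B once $\rho,\gamma,\delta,\sigma$ are truncated to suitable intervals. Assumption C does not require $\mu$ to have the form (1).

### 4.2 Two general bounds

**Theorem 1.** *Under Assumptions A and C, $E\,\mathrm{TV}(\Pi_s,\Pi_0)\le Cns^2$.*

**Theorem 2.** *Suppose that Assumptions A–C hold. Let $u\le s$ be a sequence with $Tu^2\to0$ and $nu^3\to\infty$. There are data-dependent sets $\mathcal B_y$ of parameters such that*
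$$
\Pi_0(\mathcal B_y)\xrightarrow{p}1,\qquad E\,\Pi_s(\mathcal B_y)\le e^{-cnu^3}.
$$
*In particular, if $T/N^2\to0$ and $ns^3\to\infty$, then $\mathrm{TV}(\Pi_s,\Pi_0)\xrightarrow{p}1$.*

**Remark 2.** Take at most $e^{cnu^3/2}$ draws, each with law $\Pi_s$ and with any dependence between them. By a union bound, with probability tending to one none lies in $\mathcal B_y$. Every reweighting then gives probability zero to a set whose exact posterior probability tends to one. The importance sampling correction in Proposition 1 of ABLS is valid for a fixed panel, but this is a lower bound on its cost.

**Remark 3.** The proof uses the randomised likelihood only through the bounds
$$
|\partial L_s/\partial y_j|\le CL_s,\qquad |\partial^2L_s/\partial y_j^2|\le Cu^{-1}L_s. \tag{2}
$$
Theorem 2 therefore also covers mixtures over $s\ge u$. It equally covers any smoothed check loss with bounded first derivative and second derivative $O(1/u)$, such as a Moreau–Yosida envelope.

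### 4.3 The cube-root threshold is attained

Let $\Pi_s^\omega$ denote the marginal posterior of $\omega$, and define
$$
v(\vartheta)^2=\frac{2-\sqrt2}{3\sqrt\pi}\;\tau(1-\tau)\Big(\frac s\sigma\Big)^3\sum_{j=1}^nK_{jj}^{3/2}. \tag{3}
$$
The numerical constant is about $0.1102$. Assumption A gives $v^2\asymp ns^3$.

**Theorem 3.** *Suppose that Assumptions A and B hold and that $y$ has density $m_0$. That is, the parameter is drawn from the prior and the errors are asymmetric Laplace.*

*(a) For $s\le1$, both $\mathrm{TV}(m_s,m_0)$ and $E\,\mathrm{TV}(\Pi_s^\omega,\Pi_0^\omega)$ are at most $Ce_n(s)$, where*
$$e_n(s)=N^{1/2}\big(T^{3/4}s^2+s^{3/2}\big).$$

*(b) Let $T/N^2\to0$. If $ns^3=O(1)$, then*
$$
E\,\mathrm{TV}(\Pi_s,\Pi_0)=\int\{2\Phi(v/2)-1\}\,d\pi+o(1).
$$
*Moreover, $\mathrm{TV}(\Pi_s,\Pi_0)\xrightarrow{p}0$ if and only if $ns^3\to0$.*

*(c) Let $T/N^2\to0$, and give $s$ an independent uniform prior on $(0,1)$. The total variation distance between the resulting posterior of $\vartheta$ and $\Pi_0$ tends to one in probability.*

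**Remark 4.** In this setting, let $N\asymp T$ and $n^{-1/3}\ll s\ll n^{-5/16}$. No test based on the data can detect the noise, yet the two posteriors are asymptotically singular. In this range the error can be repaired without weights. By (a), it suffices to keep $\omega$ and redraw $\alpha$ from its exact conditional posterior, which is log-concave.

### 4.4 The square-root threshold is attained

The next result needs conditions that make the quantile function consistently estimable.

**Assumption D: Consistency.**

(D1) The errors are i.i.d. with a continuous density $g$ and $\tau$-quantile zero. Either $\sigma$ is fixed at a value $\sigma_*$, or it is estimated and we set $\sigma_*=Eq_\tau(\varepsilon_1)$.

(D2) For every $\epsilon>0$, $\pi(\|Q-\mu\|_1\le\epsilon n,\ |\sigma-\sigma_*|\le\epsilon)\ge e^{-o(n)}$.

(D3) There are sets $\Theta_n$ with $n^{-1}\log\pi(\Theta_n^c)\to-\infty$ such that, for every $\epsilon>0$, the set $Q(\Theta_n)$ can be covered by $e^{o(n)}$ balls of $\ell_1$ radius $\epsilon n$.

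**Remark 5.** Consider the priors of Remark 1, with $\sigma_*$ in the support. Suppose that $\mu=Q(\vartheta_0)$ for a supported parameter with bounded entries, and that $\min(N,T)/\log n\to\infty$. A small fixed box around $\vartheta_0$ has mass $e^{-O(N+T)}$, which gives (D2). For (D3), bound the $O(N+T)$ coordinates by $n^2$. On that set $Q$ has a Lipschitz constant polynomial in $n$.

Define
$$\beta=\frac{\tau(1-\tau)}{\sigma_*^2}-\frac{g(0)}{\sigma_*}.$$

**Theorem 4.** *Suppose that Assumptions A, C and D hold, $s\to0$ and $ns\to\infty$. Under both $J_0$ and $J_s$,*
$$
\log(L_s/L_0)=\tfrac12\beta s^2\operatorname{tr}K+o_p(ns^2). \tag{4}
$$

*(a) If $ns^2=O(1)$, then $\mathrm{TV}(\Pi_s,\Pi^*)\xrightarrow{p}0$, where $\Pi^*(d\vartheta)\propto e^{\beta s^2\operatorname{tr}K/2}\,\Pi_0(d\vartheta)$.*

*(b) Let $\beta>0$ and $ns^2\to\infty$. Suppose that, for a sequence $a_n$, $\Pi_0(n^{-1}\operatorname{tr}K\ge a_n)\ge c$ with probability tending to one. Then $\Pi_s(n^{-1}\operatorname{tr}K\ge a_n-\epsilon)\xrightarrow{p}1$ for every $\epsilon>0$.*

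**Proposition 1.** *Under (D1) with $\sigma$ estimated, $\beta\ge0$ for every log-concave $g$. Equality holds only if $g$ is an asymmetric Laplace density of level $\tau$.*

**Example.** Let the units form a ring, each giving weight $1/2$ to its two neighbours. Take $\gamma=\delta=0$, $z=0$, $\tau=1/2$ and $\rho=\rho_0I$. Use the independent priors $\rho_0\sim U[0,1/2]$, $S\alpha\sim N(0,I)$ and $\sigma\sim U[1/4,1]$. Let the data be i.i.d. standard normal, and let $N\asymp T$. Assumptions A–D hold, and $\beta>0$ by Proposition 1.

Since $Q_t=S\alpha$, the exact posterior of $\rho_0$ equals its prior. The amplification is
$$N^{-1}\operatorname{tr}(I-\rho_0W)^{-2}=1+\tfrac32\rho_0^2+\cdots,$$
a series with nonnegative coefficients. By Theorem 4(b), the randomised posterior concentrates at $\rho_0=1/2$ whenever $s\to0$ and $ns^2\to\infty$. It thus infers the largest admissible spillover from white noise, and $\mathrm{TV}(\Pi_s,\Pi_0)\xrightarrow{p}1$.

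**Remark 6.** Fixing $\sigma=\tau(1-\tau)/g(0)$ removes the leading term of (4). The same scale makes the posterior variance agree with the sandwich variance in ordinary quantile regression with i.i.d. errors (see Yang et al. (2016)).

### 4.5 The cost of small noise

Gibbs samplers are known to slow down when a latent state is tightly tied to the parameters (Papaspiliopoulos et al. (2007); Vono et al. (2022)). Here this takes the following form.

**Proposition 2.** *Suppose that Assumptions A–C hold and that each $(\alpha_i,b_i)$ has a Gaussian prior independent of the other parameters. Suppose that $T^{-1}\sum_t(1,x_{it}')'(1,x_{it}')\succeq cI$ for every $i$. Consider a stationary sampler whose steps preserve the posterior augmented by $\tilde Q$. In each sweep, let $(\alpha_i,b_i)$ change only through one or two draws from its full conditional. Then the lag-one autocorrelations $\mathrm{ac}_i$ of the $\alpha_i$ satisfy*
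$$E\Big[N^{-1}\sum_i(1-\mathrm{ac}_i)\Big]\le Cs^2.$$

For $N\asymp T$, Remark 2 shows that reweighting polynomially many draws requires $s\lesssim(\log n/n)^{1/3}$. For a reversible sweep, Jensen's inequality for the spectral measure bounds the integrated autocorrelation time below by $(1+\mathrm{ac}_i)/(1-\mathrm{ac}_i)$. For a typical intercept, this time is then at least of order $(n/\log n)^{2/3}$.

## 5 Implications for the gasoline panel

The 2025 version of ABLS uses $N=946$ stations and $T=973$ days. Let $\bar s=s(n^{-1}\sum_jK_{jj}^{3/2})^{1/3}$ be the typical standard deviation of the noise in $\tilde Q_j$. The table gives the values of $\bar s$ at which $2\Phi(v/2)-1$ reaches two levels. They are expressed as percentages of the standard deviation of the asymmetric Laplace error.

| $\tau$ | distance 0.10 | distance 0.99 |
|---|---|---|
| 0.5 | 0.48% | 3.6% |
| 0.05 or 0.95 | 0.12% | 0.88% |
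| 0.01 or 0.99 | 0.04% | 0.30% |

These figures evaluate the limit formula under the working model. They are not finite-sample bounds, and we have not reanalysed the data. Formula (3) compares the noise with $\sigma n^{-1/3}$, whereas an $R^2$ compares it with the variation of the fitted quantiles. A high $R^2$ therefore cannot by itself certify that the draws come from the exact posterior.

## 6 Conclusion

Under Assumptions A–C and $T/N^2\to0$, the noise level at which quantile randomisation changes the posterior lies between $(NT)^{-1/2}$ and $(NT)^{-1/3}$, and both ends occur. These results concern the whole posterior and its recovery by reweighting. Point estimates can tolerate more noise: the proof of Theorem 4 shows that, under its assumptions, the fitted quantiles remain consistent whenever $s\to0$. We have not located the threshold within the interval when the coefficients are identified and the errors are not asymmetric Laplace.

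## Supplementary Materials

### S.1 Preliminaries

Write $r_j=y_j-Q_j$ and $\Delta_j=Q_j-\mu_j$, so that $\varepsilon_j=r_j+\Delta_j$. Let $\psi(x)=(\tau-1\{x\le0\})/\sigma$. Then $p'=-\psi p$, and $p''$ equals $\psi^2p$ minus a point mass $p(0)/\sigma$ at zero. When needed, $\Pi_s$ and $J_s$ include the latent vector $Z$. Posterior expectation is written $\langle\cdot\rangle$.

Assumption A bounds $G$ and $G^{-1}$, so $cI\preceq K\preceq CI$. Also, $Q$ equals $M\alpha$ plus a function of $\omega$, where $M$ has period-$t$ block
$$M_t=(I-A^t)(I-A)^{-1}S.$$
We have $\|M_t\|_2\le C$ for all $t$, and $\|M_t^{-1}\|_2\le C$ for $t\ge t_0$, with $t_0$ fixed. Denote the rows of $M$ by $\ell_j'$.

**Lemma 1.** *Suppose that Assumptions A and C hold, and let $s\ge0$.*

*(a) Changing $y_j$ by $x$ multiplies $L_s$, $m_s$ and the posterior density of $(\vartheta,Z)$ by at most $e^{C|x|}$.*

*(b) Let $\Pi^{j,l}$ be the posterior with $y_j$ replaced by $\mu_j+l$. For every function $k\ge0$,*
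$$
E_{J_s}k(\vartheta,Z,y_j)\le C\sum_{l\in\mathbb Z}(1+|l|)^{-3}\,E\iint k(\vartheta,Z,x)\,dx\,d\Pi^{j,l}.
$$

*(c) Under $J_s$, both $r_j$ and $y_j-\tilde Q_j$ have densities bounded by $C$. Moreover $Ed_j\le C$, where*
$$d_j(y)=\liminf_{k\to\infty}\tfrac k2\,\Pi_s(|y_j-\tilde Q_j|\le1/k).$$

*Proof.* Part (a) holds because $\log p$ is Lipschitz. For (b), split the integral over $y_j$ into the intervals $\mu_j+[l,l+1)$. On each interval, the posterior is at most $C\Pi^{j,l}$ and the density of $y_j$ is at most $C(1+|l|)^{-3}$. Part (c) follows from (b) and Fatou's lemma. ∎

Let $E_j$ denote expectation given $(\vartheta,y_{-j})$. Under $J_s$, the conditional density of $r_j$ is
$$
g_j(r+\Delta_j)F_j(r),\qquad F_j(r)\propto (L_s/m_s)\big|_{y_j=Q_j+r}. \tag{5}
$$
By Lemma 1(a), $\log F_j$ is Lipschitz. The lower bound on $g_j$ then gives $F_j(0)\le C_R$ whenever $|\Delta_j|\le R$.

If each $\xi_j$ is a function of $(\vartheta,y_j)$, orthogonality of martingale differences gives
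$$
\sum_j\xi_j=\sum_jE[E_j\xi_j\mid\vartheta,y_1,\dots,y_{j-1}]+O_p\Big(\big(\textstyle\sum_jE\xi_j^2\big)^{1/2}\Big). \tag{6}
$$

**Lemma 2.** *Suppose that Assumptions A–C hold. Let $e^{-U}$ be the posterior density of $\alpha$ given $(\omega,Z)$. Then $E\langle\|\nabla_\alpha U\|^2\rangle\le Cn$ for all $s\ge0$.*

*Further, let $\kappa_j(y)=\sup_x\Pi_0(|Q_j-x|\le\eta)$. Then $n^{-1}\sum_jE\kappa_j\le C\eta\sqrt T+t_0/T$.*

*Proof.* The function $U$ is a quadratic with Hessian $H$ plus $\sum_jq_\tau(y_j-\tilde Q_j)/\sigma$. Integrating by parts against its distributional Laplacian gives
$$
\int\|\nabla U\|^2e^{-U}d\alpha=\operatorname{tr}H+\sigma^{-1}\sum_{j:\ell_j\ne0}\|\ell_j\|^2\,d_j(\omega,Z,y).
$$
Here $d_j(\omega,Z,y)$ is the continuous conditional density of $\tilde Q_j$ at $y_j$. By Fatou's lemma its posterior mean is at most $d_j(y)$. Lemma 1(c) gives the first claim.

For the second, take $s=0$ and an interval $I$ of length $2\eta$. Choose $f$ with $f'=1_I$ and $|f|\le\eta$. For $t\ge t_0$, the derivative of $Q_{it}$ along the $i$th column of $M_t^{-1}$ equals one. Hence
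$$\Pi_0(Q_{it}\in I)=\big\langle f(Q_{it})\,\big((M_t^{-1})'\nabla U\big)_i\big\rangle.$$
It follows that $\sum_i\kappa_{it}^2\le C\eta^2\langle\|\nabla U\|^2\rangle$. Take expectations and apply the Cauchy–Schwarz inequality. For $t<t_0$, use $\kappa_{it}\le1$. ∎

### S.2 Proof of Theorem 1

For $s>0$, the heat equation gives $\partial L_s/\partial(s^2)=\frac12\sum_{j,k}K_{jk}\partial_j\partial_kL_s$, with derivatives on the right taken in $y$. With $\tilde\psi_j=\psi(y_j-\tilde Q_j)$, this reads
$$
\frac{\partial\log L_s}{\partial(s^2)}=\frac12E[\tilde\psi'K\tilde\psi\mid\vartheta,y]-\frac1{2\sigma}\sum_jK_{jj}\,d_j(\vartheta,y),
$$
where $d_j(\vartheta,y)$ is the continuous density of $\tilde Q_j$ at $y_j$ given $(\vartheta,y)$. The first term is at most $Cn$, and $\langle d_j(\vartheta,y)\rangle\le d_j(y)$ by Fatou's lemma. Thus $E\langle|\partial\log L_s/\partial(s^2)|\rangle\le Cn$.

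The derivative of $L_s/m_s$ in $s^2$ has $L^1(\pi)$ norm at most $2\langle|\partial\log L_s/\partial(s^2)|\rangle$. Also, $L_s/m_s\to L_0/m_0$ in $L^1(\pi)$ as $s\to0$, by bounded convergence. Integrating over $[0,s^2]$ proves the theorem. ∎

### S.3 Proof of Theorem 2

We construct a statistic that detects the kink at zero in the law of the posterior residuals.

*Step 1: a coarse fit.* Jensen's inequality and Assumption B give $\log m_0\ge-C(n+\|y\|_1)$. Also $\log L_0\le Cn-c\|y-Q\|_1$. Hence, for a large constant $C'$,
$$\Pi_0\{\|y-Q\|_1>C'(n+\|y\|_1)\}\le e^{-n}.$$
The errors are uniformly integrable, so $\|\varepsilon\|_1\le Cn$ with probability tending to one. The same bound follows for $\|\Delta\|_1$ under $J_0$.

Put $\chi_j=1\{|\Delta_j|\le R\}$ and $I_j=\chi_j1\{|\varepsilon_j|\le R\}$. For a sufficiently large fixed $R$,
$$J_0\Big(\sum_jI_j\ge n/2\Big)\to1. \tag{7}$$
Let $a=1/(24\sigma_+)$ and $\eta=c_0u$, with $c_0$ a small constant. Define
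$$
\xi_j=\frac{\chi_j\,1\{|r_j|\le\eta\}}{g_j(\varepsilon_j)}\Big(1-\frac{2|r_j|}\eta-a\eta\Big).
$$
These variables are uniformly bounded. By (5), under either joint law,
$$
E_j\xi_j=\chi_j\int_{-\eta}^\eta\Big(1-\frac{2|r|}\eta-a\eta\Big)F_j(r)\,dr,\qquad E_j\xi_j^2\le C\chi_jF_j(0)\eta. \tag{8}
$$
On $[-\eta,\eta]$, the function $1-2|r|/\eta$ is orthogonal to $1$ and to $r$. Its integral against $|r|$ is $-\eta^2/3$.

*Step 2: the randomised law.* Since $s^2K\succeq cu^2I$, the function $L_s(\vartheta,\cdot)$ is a mixture of translates of $\bar p^{\otimes n}$. Here $\bar p=p*\varphi$, and $\varphi$ is the $N(0,cu^2)$ density. As $\log p$ is Lipschitz, we have $\bar p\asymp p$, $|\bar p'|\le C\bar p$ and $|\bar p''|=|p'*\varphi'|\le Cu^{-1}\bar p$. This proves (2).

The same bounds hold for $m_s$, and so $|F_j''|\le Cu^{-1}F_j$. Taylor's formula and (8) give, for small $c_0$,
$$
E_j\xi_j=\chi_jF_j(0)\eta^2\{-2a+O(\eta/u)\}\le-a\chi_jF_j(0)\eta^2 .
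$$
Use $e^x\le1+x+x^2$ for $|x|\le1$ together with the second bound in (8). For a small constant $c_1$, this yields $E_je^{c_1\eta\xi_j}\le1$. For $k\ne j$, the variable $\xi_k$ is a function of $(\vartheta,y_{-j})$. Removing one factor at a time therefore gives
$$E_{J_s}\exp\Big(c_1\eta\sum_j\xi_j\Big)\le1. \tag{9}$$

*Step 3: the exact law.* Under $J_0$, $\log F_j(r)$ equals $-q_\tau(r)/\sigma-\log m_0$ up to a constant. We show that $m_0$ does not cancel the kink.

Let $\kappa_j^*$ be $\kappa_j$ evaluated at $y_j=\mu_j$. It depends only on $y_{-j}$. By Lemma 1(a), $\kappa_j^*\le C\kappa_j$ on the event $|\varepsilon_j|\le1$. This event is independent of $y_{-j}$ and has probability at least $c$. Lemma 2 and $T\eta^2\to0$ thus give $\sum_jE\kappa_j^*=o(n)$.

Now $-\partial_j\log m_0=\langle\psi(r_j)\rangle$. Suppose $\chi_j=1$, and let $y_j$ range over the window $[Q_j-\eta,Q_j+\eta]$. The posterior changes by a factor $1+O(\eta)$. The integrand changes only for parameters whose $j$th quantile lies in the window, and these have posterior mass at most $C\kappa_j^*$. So $\partial_j\log m_0$ varies by $O(\eta+\kappa_j^*)$ over the window.

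Since $q_\tau(r)=(\tau-\frac12)r+|r|/2$, there is a bounded number $\nu_j$ such that
$$
F_j(r)=F_j(0)\Big\{1+\nu_jr-\frac{|r|}{2\sigma}+O\big(\eta(\eta+\kappa_j^*)\big)\Big\},\qquad|r|\le\eta .
$$
Substituting in (8) gives
$$
E_j\xi_j=\chi_jF_j(0)\eta^2\Big\{\frac1{6\sigma}-2a+O(\eta+\kappa_j^*)\Big\}.
$$
Here $1/(6\sigma)-2a\ge2a$. By (5), $cE_jI_j\le\chi_jF_j(0)\le C$. Thus, for some $c_2>0$,
$$E_j(\xi_j-c_2\eta^2I_j)\ge-C\eta^2(\eta+\kappa_j^*).$$
Apply (6) to $\xi_j-c_2\eta^2I_j$. The martingale term is $O_p(\sqrt{n\eta})=o_p(n\eta^2)$, because $n\eta^3\to\infty$. Hence
$$\sum_j\xi_j\ge c_2\eta^2\sum_jI_j-o_p(n\eta^2).$$

Take $\mathcal B_y=\{\vartheta:\sum_j\xi_j\ge c_2n\eta^2/4\}$. The first claim follows from (7). The second follows from (9) and Markov's inequality.

Finally, $T/N^2\to0$ means that $n^{-1/3}=o(T^{-1/2})$. An admissible $u$ then exists whenever $ns^3\to\infty$. ∎

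### S.4 Proof of Theorem 3

In this proof $\varepsilon$ has independent coordinates with density $p$, and $\psi_j=\psi(\varepsilon_j)$. We use the identity $Ef'(\varepsilon_j)=E[f(\varepsilon_j)\psi_j]$ for bounded Lipschitz $f$.

We also use Gaussian interpolation. Let $Y$ be a random vector, and let $P_\Sigma$ be the law of $Y$ plus independent $N(0,\Sigma)$ noise. Then
$$
\mathrm{TV}(P_{\Sigma_1},P_{\Sigma_0})\le\sup_f\Big|\sum_{j,k}(\Sigma_1-\Sigma_0)_{jk}\,E\,\partial_j\partial_kf(Y)\Big|, \tag{10}
$$
where $f$ ranges over smooth compactly supported functions with $|f|\le1$. To see this, differentiate along the segment from $\Sigma_0$ to $\Sigma_1$ and condition on the noise, which only translates $f$.

*Step 1: correlations in the noise are negligible.* Let $\bar L_s$ be $L_s$ with $K$ replaced by its diagonal. Two integrations by parts give
$$
\sum_{j\ne k}K_{jk}E\,\partial_j\partial_kf(\varepsilon)=E\Big[f(\varepsilon)\sum_{j\ne k}K_{jk}\psi_j\psi_k\Big].
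$$
The $\psi_j$ are independent, bounded and centred. The last sum therefore has second moment at most $C\|K\|^2\le Cn$. By (10), for every $\vartheta$,
$$\mathrm{TV}(L_s,\bar L_s)\le Cs^2\sqrt n. \tag{11}$$

*Step 2: the product laws.* Let $s_j=sK_{jj}^{1/2}$ and $h(x)=E(Z_1-|x|)_+$. We have $Eq_\tau(x-s_jZ_1)-q_\tau(x)=s_jh(x/s_j)$. Hence, uniformly in $x$,
$$
\zeta_j(x):=\frac{Ep(x-s_jZ_1)}{p(x)}-1=-\frac{s_j}\sigma h(x/s_j)+O(s^2).
$$
The distributional derivative $h''$ is the standard normal density minus a unit mass at zero. So $h$ has Fourier transform $(1-e^{-x^2/2})/x^2$, and Plancherel's identity gives $\int h^2=(2-\sqrt2)/(3\sqrt\pi)$.

The variables $\zeta_j(\varepsilon_j)$ are independent, centred and $O(s)$. Each has variance $O(s^3)$, and the variances sum to $v^2+O(ns^4)$. If $ns^3=O(1)$, then
$$\log(\bar L_s/L_0)=\sum_j\zeta_j(\varepsilon_j)-v^2/2+o_p(1).$$
Apply Lindeberg's theorem along subsequences on which $v$ converges. Uniformly in $\vartheta$, this gives
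$$\mathrm{TV}(\bar L_s,L_0)=E(1-\bar L_s/L_0)_+=2\Phi(v/2)-1+o(1). \tag{12}$$

*Step 3: the intercepts hide the noise.* We bound the distance between the laws of $y$ given $\omega$ with and without noise. By (11), we may first make the noise independent. By the variance bound in Step 2 and Pinsker's inequality, deleting it in periods $t<t_0$ costs at most $C\sqrt{Ns^3}$.

For the remaining periods, apply (10) with $Y=\varepsilon+M\alpha$. Sums over $j$ in this step run over those periods. Let $w_j=\ell_j/\|\ell_j\|^2$ and $a_{jk}=\ell_k'w_j$. Then $\|w_j\|\le C$, $a_{jj}=1$ and $\sum_ka_{jk}^2\le CT$.

Put $\eta=T^{-1/2}$. Write $\psi=\psi^0+\psi^1$, where $\psi^0$ is obtained by interpolating $\psi$ linearly across $[-\eta,\eta]$ and adding the constant that makes $\psi^1(\varepsilon_j)$ centred. Then $E(\psi_j^1)^2\le C\eta$ and $E((\psi^0)'_j)^2\le C/\eta$.

We have $E\,\partial_j^2f(Y)=E[\psi_j\partial_jf]$. Integration by parts in $\varepsilon_j$ gives
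$$E[\psi_j^0\partial_jf]=E\big[f\,\{\psi_j^0\psi_j-(\psi^0)_j'\}\big].$$
For the other part, use $\partial_jf=w_j'\nabla_\alpha f-\sum_{k\ne j}a_{jk}\partial_kf$. Let $\bar\alpha=E(\alpha\mid\omega)$. Integration by parts in $\alpha$ and in the $\varepsilon_k$ gives
$$
E[\psi_j^1\partial_jf]=E\Big[f\,\psi_j^1\Big\{w_j'H(\alpha-\bar\alpha)-\sum_{k\ne j}a_{jk}\psi_k\Big\}\Big].
$$
Thus $\sum_jK_{jj}E\,\partial_j^2f=E[f(\Xi_1+\Xi_2-\Xi_3)]$, where
$$
\Xi_1=\sum_jK_{jj}\{\psi_j^0\psi_j-(\psi^0)_j'\},\qquad
\Xi_2=\sum_jK_{jj}\psi_j^1w_j'H(\alpha-\bar\alpha),\qquad
\Xi_3=\sum_j\sum_{k\ne j}K_{jj}a_{jk}\psi_j^1\psi_k .
$$
The summands of $\Xi_1$ and of $\Xi_2$ are centred and uncorrelated. In $\Xi_3$, the term $(j,k)$ is correlated only with itself and with $(k,j)$. Hence
$$E\Xi_1^2\le Cn/\eta,\qquad E\Xi_2^2\le Cn\eta,\qquad E\Xi_3^2\le CnT\eta.$$
The bound in (10) is therefore $Cs^2(n\sqrt T)^{1/2}$. After integrating over $\omega$, the two joint laws of $(\omega,y)$ are within $Ce_n(s)$. In particular $\mathrm{TV}(m_s,m_0)\le Ce_n(s)$.

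*Step 4: passing to posteriors.* Consider two joint laws whose data marginals are $m_0$ and $m_s$. Replacing the second marginal by $m_0$, while keeping its conditional law, moves that joint law by $\mathrm{TV}(m_s,m_0)$. So the expected distance between the posteriors differs from the distance between the joint laws by at most this amount. This proves (a). It also gives
$$
\Big|E\,\mathrm{TV}(\Pi_s,\Pi_0)-\int\mathrm{TV}(L_s,L_0)\,d\pi\Big|\le Ce_n(s).
$$
If $ns^3=O(1)$, then $e_n(s)=O((T/N^2)^{1/12}+T^{-1/2})\to0$. The formula in (b) now follows from (11) and (12).

Suppose instead that $ns^3\to\infty$ along a subsequence. Condition on the true parameter $\vartheta_0$. By Assumption B, $\|Q(\vartheta_0)\|_1\le C'n$ outside a set of prior probability $C/C'$. For such $\vartheta_0$, Assumption C holds with uniform constants. Theorem 2 then shows that the distance tends to one in probability. Since $v^2\asymp ns^3$, this completes (b).

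For (c), choose $n^{-1/3}\ll u\ll u'$ with $e_n(u')\to0$ and $Tu^2\to0$. We have $E(m_s/m_0)=1$, and (a) gives $E|m_s/m_0-1|\le Ce_n(u')$ for $s\le u'$. Therefore
$$\int_0^u\frac{m_s}{m_0}\,ds=O_p(u),\qquad\int_0^{u'}\frac{m_s}{m_0}\,ds=u'(1+o_p(1)).$$
So the posterior probability of $s\le u$ tends to zero. Given $s>u$, the likelihood is proportional to $\int_u^1L_s\,ds$, which satisfies (2). The proof of Theorem 2 applies, again conditionally on $\vartheta_0$. ∎

### S.5 Proof of Theorem 4

All stochastic statements refer to either $J_0$ or $J_s$. We retain $s_j$ and $h$ from S.4. Since $\int h=1/2$, the function $k_j(x)=2h(x/s_j)/s_j$ is a probability density.

*Step 1: expansion of the likelihood ratio.* The identity of Knight (1998) gives
$$p(r-x)/p(r)=\exp\{x\psi(r)-B_r(x)/\sigma\},$$
where $B_r(x)=(x-r)_+$ for $r>0$ and $B_r(x)=(r-x)_+$ for $r\le0$. Let $\Psi=(\psi(r_j))_j$. A Gaussian change of variables yields
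$$
\frac{L_s}{L_0}=e^{s^2\Psi'K\Psi/2}\,E_Ze^{-V(Z)},\qquad V(Z)=\frac1\sigma\sum_jB_{r_j}\big(s(GZ)_j+s^2(K\Psi)_j\big). \tag{13}
$$
Here $Z$ is a fresh standard normal vector, and $V$ is convex and nonnegative. By Jensen's inequality, $|\log(L_s/L_0)|\le Cns$.

We use the dual form of Talagrand's (1996) Gaussian transport inequality, due to Bobkov and Götze (1999). For integrable $f$, it states that
$$E_Z\exp\Big(\inf_z\{f(z)+\|Z-z\|^2/2\}\Big)\le\exp E_Zf(Z).$$
Take $f=-V+\|\nabla V\|^2/2$, with $\nabla V$ a subgradient. By convexity, the infimum is at least $-V(Z)$. Together with Jensen's inequality, this gives
$$0\le\log E_Ze^{-V}+E_ZV\le\tfrac12E_Z\|\nabla V\|^2.$$

Let $\mathcal N$ count the indices with $|r_j|\le s|(GZ)_j|+s^2|(K\Psi)_j|$. Then $\|\nabla V\|^2\le Cs^2\mathcal N$. Deleting the shift $s^2K\Psi$ changes $V$ by at most $Cs^2\sqrt{n\mathcal N}$. By Chebyshev's inequality and Lemma 1(c),
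$$E_Z\mathcal N\le\#\{j:|r_j|\le2\sqrt s\}+Cns=o_p(n).$$
Since $EB_r(s_jZ_1)=s_j^2k_j(r)/2$, we obtain
$$
\log\frac{L_s}{L_0}=\frac{s^2}2\Big\{\Psi'K\Psi-\frac1\sigma\sum_jK_{jj}k_j(r_j)+o_p(n)\Big\}. \tag{14}
$$

*Step 2: consistency.* Let $\mathcal R(x)=Eq_\tau(\varepsilon_1-x)$. This convex function is uniquely minimised at zero. We claim that
$$\sup_{\Theta_n}\Big|\sum_j\{q_\tau(\varepsilon_j-\Delta_j)-\mathcal R(\Delta_j)\}\Big|=o_p(n).$$
Truncate the errors at a large fixed level. With probability tending to one, this changes the sum by an arbitrarily small multiple of $n$, uniformly in $\Delta$. Each truncated summand has bounded range. Hoeffding's inequality, a union bound over the cover in (D3) and the Lipschitz property of $q_\tau$ then prove the claim.

Consequently, uniformly on $\Theta_n$, both $n^{-1}\log L_0$ and $n^{-1}\log L_s$ equal
$$\log\frac{\tau(1-\tau)}\sigma-\frac1{n\sigma}\sum_j\mathcal R(\Delta_j)+o_p(1).$$
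The deterministic part is maximal at $\Delta=0$ and $\sigma=\sigma_*$. It falls short of this maximum by a positive constant if $|\sigma-\sigma_*|>\epsilon$, or if more than $\epsilon n$ of the $|\Delta_j|$ exceed $\epsilon$.

By (D2), both $n^{-1}\log m_0$ and $n^{-1}\log m_s$ are at least this maximum minus $o_p(1)$. The set $\Theta_n^c$ is negligible because both likelihoods are at most $C^n$. Thus, for every $\epsilon>0$,
$$\sigma\xrightarrow{p}\sigma_*,\qquad\#\{j:|\Delta_j|>\epsilon\}=o_p(n). \tag{15}$$

*Step 3: the quadratic form.* The matrix $K$ is Lipschitz in the $3N$ bounded coefficients, from the maximum norm to the spectral norm. Its possible values therefore have an $\epsilon$-net of size $(C/\epsilon)^{3N}=e^{o(n)}$.

Let $X_j=\tau-1\{\varepsilon_j\le0\}$. For fixed $K$ and $\epsilon\le1$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
$$P\{|X'KX-\tau(1-\tau)\operatorname{tr}K|>\epsilon n\}\le2e^{-c\epsilon^2n}.$$
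So this difference is $o_p(n)$ uniformly in $K$. By (15) and the boundedness of $g$, only $o_p(n)$ of the $r_j$ differ in sign from $\varepsilon_j$. Hence
$$\Psi'K\Psi=\tau(1-\tau)\sigma_*^{-2}\operatorname{tr}K+o_p(n). \tag{16}$$

*Step 4: the kernel sum.* Fix $\epsilon\in(0,1)$. Let $k^\epsilon$ be the uniform density on $[-\epsilon,\epsilon]$, and now put $\chi_j=1\{|\Delta_j|\le\epsilon\}$.

First consider the indices with $\chi_j=0$. Lemma 1(b) gives
$$E[(1-\chi_j)k_j(r_j)]\le C\sum_l(1+|l|)^{-3}E\,\Pi^{j,l}(\chi_j=0).$$
Applying Lemma 1(a) on the event $|\varepsilon_j|\le1$ bounds the last expectation by $\min\{1,C_lP(\chi_j=0)\}$. By (15) and dominated convergence, these indices contribute $o_p(n)$.

When $\chi_j=1$, the density (5) is at most $Ce^{C|r|}$. On $[-\epsilon,\epsilon]$ it is within $\varpi(\epsilon)$ of $g(0)F_j(0)$, for a deterministic $\varpi(\epsilon)$ that tends to zero with $\epsilon$. The density $k_j$ has Gaussian tails at scale $s$. Therefore
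$$|E_j\chi_j(k_j-k^\epsilon)(r_j)|\le2\varpi(\epsilon)+o(1),$$
and the corresponding second moment is $O(1/s)$. Since $ns\to\infty$, (6) gives
$$\Big|\sum_jK_{jj}\chi_j(k_j-k^\epsilon)(r_j)\Big|\le C\varpi(\epsilon)n+o_p(n).$$

For any $\epsilon'<\epsilon$, we have $\chi_jk^\epsilon(r_j)=k^\epsilon(\varepsilon_j)$ unless $|\Delta_j|>\epsilon'$ or $\varepsilon_j$ is within $\epsilon'$ of $\pm\epsilon$. By (15), replacing the first quantity by the second costs $o_p(n)$. Hoeffding's inequality and the net of Step 3 give, uniformly in $K$,
$$\sum_jK_{jj}k^\epsilon(\varepsilon_j)=Ek^\epsilon(\varepsilon_1)\operatorname{tr}K+o_p(n).$$
Letting $\epsilon\to0$ yields $\sum_jK_{jj}k_j(r_j)=g(0)\operatorname{tr}K+o_p(n)$. With (14)–(16), this proves (4).

*Step 5: consequences.* There is a sequence $\epsilon_n\to0$ such that the remainder in (4) is at most $\epsilon_nns^2$ in absolute value on a set $\mathcal G_y$ whose mass tends to one under both posteriors.

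In case (a), the exponent defining $\Pi^*$ is bounded, so $\Pi^*(\mathcal G_y)\xrightarrow{p}1$ as well. On $\mathcal G_y$, the ratio $d\Pi_s/d\Pi^*$ is constant up to a factor $1+o(1)$. This proves (a).

In case (b), integrate $L_s/L_0$ against $\Pi_0$ over $\mathcal G_y\cap\{\operatorname{tr}K\ge na_n\}$. With probability tending to one, this gives $m_s/m_0\ge c\exp\{ns^2(\beta a_n/2-\epsilon_n)\}$. Therefore
$$\Pi_s\big(\mathcal G_y\cap\{\operatorname{tr}K<n(a_n-\epsilon)\}\big)\le C\exp\{-ns^2(\beta\epsilon/2-2\epsilon_n)\}\to0.$$
This proves (b). ∎

### S.6 Proofs of the propositions

*Proposition 1.* A log-concave density has a nondecreasing hazard rate and a nonincreasing reversed hazard rate (Bagnoli and Bergstrom (2005)). Thus, for $x>0$,
$$P(\varepsilon_1>x)\le(1-\tau)\frac{g(x)}{g(0)},\qquad P(\varepsilon_1<-x)\le\tau\frac{g(-x)}{g(0)}.$$
Integrating over $x>0$ gives
$$\sigma_*\le\frac{\tau(1-\tau)^2+(1-\tau)\tau^2}{g(0)}=\frac{\tau(1-\tau)}{g(0)},$$
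which is $\beta\ge0$. Equality forces each rate to be constant on its half-line, so $g$ is asymmetric Laplace. ∎

*Proposition 2.* Given $\tilde Q$ and the other parameters, $(\alpha_i,b_i)$ is the coefficient of a Gaussian regression with error variance $s^2$. The conditional variance of $\alpha_i$ is thus at most $Cs^2/T$. By stationarity, its mean squared change in a sweep is at most $Cs^2/T$. That mean squared change equals $2(1-\mathrm{ac}_i)\operatorname{Var}_{\Pi_s}(\alpha_i)$.

Integration by parts gives $\langle(\alpha_i-\langle\alpha_i\rangle)\partial_iU\rangle=1$, so $1/\operatorname{Var}_{\Pi_s}(\alpha_i)\le\langle(\partial_iU)^2\rangle$. Sum over $i$ and apply Lemma 2. ∎

## References

Ando, T. and Bai, J. (2020). Quantile co-movement in financial markets: a panel quantile model with unobserved heterogeneity. *Journal of the American Statistical Association* 115, 266–279.

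Ando, T., Bai, J., Li, K. and Song, Y. (2025). Bayesian inference for dynamic spatial quantile models with interactive effects. arXiv:2503.00772. Revised December 2026; numbered items and panel sizes cited here refer to the 2025 version.

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* 163, 1–28.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28, 1099–1135.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89, 875–910.

Crucinio, F. R., Durmus, A., Jiménez, P. and Roberts, G. O. (2023). Optimal scaling results for Moreau–Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446.

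Durmus, A., Moulines, É. and Pereyra, M. (2018). Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM Journal on Imaging Sciences* 11, 473–506.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statistical Science* 22, 59–73.

Rendell, L. J., Johansen, A. M., Lee, A. and Whiteley, N. (2021). Global consensus Monte Carlo. *Journal of Computational and Graphical Statistics* 30, 249–259.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

Shukla, A., Vats, D. and Chi, E. C. (2025). MCMC importance sampling via Moreau–Yosida envelopes. arXiv:2501.02228.

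Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6, 587–600.

Vono, M., Dobigeon, N. and Chainais, P. (2021). Asymptotically exact data augmentation: models, properties and algorithms. *Journal of Computational and Graphical Statistics* 30, 335–348.

Vono, M., Paulin, D. and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *Journal of Machine Learning Research* 23. arXiv:1905.11937.

Xin, Y. and Zhang, Z. (2026). Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467.

Yang, Y., Wang, H. J. and He, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review* 84, 327–344.
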